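\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand{\norm}[1]{\Vert#1\Vert}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defn}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{algo}[prop]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\begin{document}
\title{A Sharp Threshold for the Global Optimality of an Exact Penalty Approach to $\ell_0$-Sparse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact penalty method of Kanzow and Wei{\ss} has only a local convergence theory, yet it often returns global minima of $\ell_0$-sparse optimization problems. We determine a sharp threshold for this behaviour in quadratic problems with a randomly perturbed linear term. The threshold depends on the perturbation through one explicit constant $\Lambda$. For standardized matrices with small off-diagonal entries, all KKT points of the nonconvex penalized problem are asymptotically globally optimal if the smallest eigenvalue exceeds $1-1/\Lambda$. Below this value, no polynomial-time method has such a guarantee unless $\mathrm{NP}=\mathrm{RP}$. For diagonally dominant matrices, again up to a sharp threshold, we bound the number of wrong support indices of all KKT points independently of the dimension, treat arbitrary linear constraints, and, if the off-diagonal entries are small, compute the exact global minimum in quasi-polynomial time. No assumption is made on the sparsity of the solution or on the size of its components.
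\end{abstract}

\section{Introduction}\label{Sec:Intro}

This paper is concerned with the global solution of the sparse optimization problem
\begin{equation}
 \min_x \ F(x):=\tfrac12x^TQx-c^Tx+\rho\norm{x}_0 \st x\in X:=[0,u]^n, \tag{SPO}\label{SPO}
\end{equation}
where $Q$ is symmetric, $\rho>0$, and $\norm{x}_0$ counts the nonzero components of $x$. Since scaling the variables does not affect $\norm{x}_0$, we take $Q$ to have unit diagonal. We write
\[
 J:=Q-I,\qquad \tau:=\sqrt{2\rho},
\]
and assume $\tau\le u<\infty$. Individual bounds $u_i\in[\tau,u]$ would only change the notation. Further constraints are added in Section~\ref{Sec:DD}.

Building on the complementarity reformulations in \cite{Feng,KSW}, Kanzow and Wei{\ss} \cite{KW} attack such problems by computing KKT points of
\begin{equation}
 \min_{x,y}\ \tfrac12x^TQx-c^Tx+\tfrac12\norm{y-\tau e}^2+\alpha x^Ty \st x\in X,\ y\ge0 \tag{Pen($\alpha$)}\label{Pen}
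\end{equation}
for increasing $\alpha$. In their portfolio experiments, they start where this problem stops being convex, which in our scaling is $\alpha^2=\lambda_{\min}(Q)$. When $\alpha$ grows slowly, they reproduce the optimal values of a branch-and-bound solver on all 90 instances. The theory in \cite{KW} and its sequel \cite{KW2} does not account for this. It leads to stationary points of the sparse problem, and for a convex objective function every choice of a support produces one. Convexity does not account for it either, since exactness in general needs $\alpha\ge1$, while $\lambda_{\min}(Q)<1$ unless $Q=I$. So when does this local method solve the global problem, and could another method do better?

Known global guarantees are mainly of three kinds: (a) results for special matrices, (b) statistical results, and (c) results for randomly perturbed discrete problems.

The first kind includes polynomial solvability for M-matrices \cite{AG} and gap estimates for data of low rank \cite{Askari}. For general matrices, there are conditional lower bounds in terms of the condition number \cite{LMW}. Results of the second kind show that local solutions of concave penalized regression problems are accurate or globally optimal, see, e.g., \cite{LW,ZZ}. They require the restricted curvature of the loss to dominate the concavity of the penalty, which excludes $\alpha\ge1$, or they require a sparse signal whose nonzero components are large. The third kind belongs to smoothed analysis \cite{BV,ST}. Closest to our work is the paper \cite{GGW}, which gives approximation schemes for discrete problems with random costs on graphs of bounded degree, under sufficient conditions on the strength of the interactions. Related counting algorithms appear in \cite{HPP}.

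We adopt the third point of view: $Q$ and the mean of $c$ are chosen by an adversary, and $c$ is subject to noise. The relevant constant $\Lambda$ is the largest slope of the expected solution of the scalar version of \eqref{SPO}, viewed as a function of the mean of $c$. Its largest possible value for densities bounded by $\varphi$ is $\Lambda_0:=1+\varphi\tau$. We prove the following.
\begin{itemize}
 \item[(i)] If $\lambda_{\min}(Q)>1-1/\Lambda$, then even the worst KKT point of Pen(1) is within $O(\sqrt n\norm{J}_F)$ of the global minimum in expectation (Theorem~\ref{Thm:Eig}). This is $o(n)$ whenever $\norm{J}_F^2=o(n)$.
 \item[(ii)] If the absolute row sums of $J$ are at most $\delta<1/\Lambda_0$, then the worst KKT point has the optimal support except for $O(\norm{J}_F^2)$ indices in expectation, whatever $n$ is. With probability $1-O(\norm{J}_F^2)$, the global minimum is the only KKT point (Theorem~\ref{Thm:DD}). Adding $m$ linear constraints costs $O(m\log n)$ in the optimality gap (Theorem~\ref{Thm:Constr}).
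 \item[(iii)] If, in addition, the entries of $J$ are at most a small multiple of $1/\log n$, the exact global minimum can be found in $n^{O(\log n)}$ operations with high probability (Theorem~\ref{Thm:Exact}).
 \item[(iv)] Both thresholds are sharp. Beyond them, it is NP-hard under randomized reductions to get within $\eps_0n$ of the minimum, for some $\eps_0>0$, even if $|J_{ij}|\le n^{-0.99}$ (Theorem~\ref{Thm:Hard}).
\end{itemize}
Thus, among matrices with $\norm{J}_F^2=o(n)$, the exact penalty approach is asymptotically globally optimal down to the smallest eigenvalue at which any efficient method can be. We are not aware of an earlier threshold of this type for sparse optimization.

Section~\ref{Sec:Background} introduces the noise models and collects the results that we quote. Section~\ref{Sec:Stat} describes the stationary points of \eqref{Pen}. Statements (i)--(iv) are proved in Sections~\ref{Sec:Eig}--\ref{Sec:Hard}, and Section~\ref{Sec:Final} discusses what remains open.

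A few words on notation: We put $e:=(1,\dots,1)^T$, $t_+:=\max\{t,0\}$ and $I_0(x):=\{i\mid x_i=0\}$, and $\one_U$ is the indicator vector of an index set $U$. The norm $\norm{\cdot}$ is Euclidean. Moreover, $\norm{J}_F$, $\norm{J}_\infty$ and $\norm{J}_{\max}$ denote the Frobenius norm, the largest absolute row sum and the largest absolute entry of $J$. Vector inequalities are componentwise, and $F^*$ is the optimal value of \eqref{SPO}.

\section{Mathematical Background}\label{Sec:Background}

The convex envelope of $s\mapsto\frac12s^2+\rho\norm{s}_0$ on $[0,u]$ and its conjugate are
\[
 h(s):=\begin{cases}\tau s,&0\le s\le\tau,\\ \frac12s^2+\rho,&\tau\le s\le u,\end{cases}
 \qquad H(t):=\max_{0\le s\le u}\{ts-h(s)\}.
\]
The function $H$ is convex and $u$-Lipschitz. We have $\partial H(\tau)=[0,\tau]$ and $\partial H(t)=\{\eta(t)\}$ for $t\ne\tau$, where
\begin{equation}\label{Eq:eta}
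 \eta(t):=\tau\,\one\{t>\tau\}+\eta_0(t),\qquad \eta_0(t):=\min\{(t-\tau)_+,\,u-\tau\}.
\end{equation}
Hence $\eta$ is the hard thresholding map, and $\eta(c)$ solves \eqref{SPO} for $n=1$.

The matrix $Q$ is always deterministic. For $c$, we use one of the following conditions:
\begin{itemize}
 \item[(N.1)] The $c_i$ are independent, and each map $t\mapsto\EE\,\eta(c_i+t)$ is $\Lambda$-Lipschitz.
 \item[(N.2)] For each $i$, the conditional distribution of $c_i$ given $c_{-i}:=(c_j)_{j\neq i}$ has a density bounded by $\varphi$.
\end{itemize}
Both are preserved when $c$ is shifted by a deterministic vector or when components are deleted. For a scalar random variable $\xi$, let $\Lambda(\xi)$ be the smallest Lipschitz constant of $t\mapsto\EE\,\eta(\xi+t)$.

\begin{example}\label{Ex:Noise}
If $\xi$ has density $f$, then \eqref{Eq:eta} shows that the derivative of $\EE\,\eta(\xi+t)$ equals $\tau f(\tau-t)+\PP(\tau<\xi+t<u)$ almost everywhere.
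\begin{itemize}
 \item[(a)] If $f\le\varphi$, then $\Lambda(\xi)\le\Lambda_0=1+\varphi\tau$. Equality holds for the uniform distribution on $[0,1/\varphi]$, provided that $u\ge\tau+1/\varphi$.
 \item[(b)] For Gaussian noise of variance $\sigma^2$, we get $\Lambda(\xi)\le\Phi(\sigma/\tau)+(\tau/\sigma)\Phi'(\sigma/\tau)$, with equality as $u\to\infty$. Here $\Phi$ is the standard normal distribution function. The derivative above is then the number of degrees of freedom of the thresholding rule, cf.\ \cite{Tib}. For $\rho=\sigma^2$, one finds $\Lambda(\xi)<1.2$, so $\lambda_{\min}(Q)\ge1/6$ suffices in statement (i).
 \item[(c)] In least squares regression with Gram matrix $Q$ and independent Gaussian errors of variance $\sigma^2$, the vector $c$ has covariance $\sigma^2Q$. Then (N.2) holds with $\varphi=(2\pi\sigma^2\lambda_{\min}(Q))^{-1/2}$, regardless of the signal.
\end{itemize}
\end{example}

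\noindent
Under (N.2), the vector $c$ has a density. The concave function $c\mapsto F^*$ is differentiable almost everywhere, and $-x^*$ is a supergradient for each global minimum $x^*$. Hence the global minimum is almost surely unique.

We will use four known results, taken from \cite[Ch.~11]{BLM}, \cite{Massart}, \cite[Ch.~1]{Edel} and \cite{AK}, respectively.

\begin{thm}\label{Thm:Tools}
The following statements hold:
\begin{itemize}
 \item[(a)] Let $c_1,\dots,c_n$ be independent, let $g_i(c_i,\cdot)$ be $u$-Lipschitz with $g_i(c_i,0)=0$, and let $\mathcal V\subset\RR^n$ be compact. With $\sigma$ uniformly distributed on $\{\pm1\}^n$,
 \[
  \EE\sup_{v\in\mathcal V}\sum_i\big(g_i(c_i,v_i)-\EE g_i(c_i,v_i)\big)\le2u\,\EE\sup_{v\in\mathcal V}\sigma^Tv .
 \]
 \item[(b)] The empirical distribution function of $D$ independent samples is uniformly within $t$ of the true one with probability at least $1-2\exp(-2Dt^2)$.
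 \item[(c)] Any $N$ affine functions on $\RR^m$ attain at most $(2N+1)^m$ sign vectors in $\{-1,0,1\}^N$.
 \item[(d)] There is $\eps_*>0$ such that it is NP-hard to find, in a $3$-regular graph with $p$ vertices, a cut whose size is within $\eps_*p$ of the maximum.
\end{itemize}
\end{thm}

\section{Stationary Points of the Penalized Problem}\label{Sec:Stat}

For fixed $x$, the optimal $y$ in \eqref{Pen} has components $y_i=(\tau-\alpha x_i)_+$. For $\alpha=1$, the resulting objective function is
\[
 P(x):=\sum_ih(x_i)-c^Tx+\tfrac12x^TJx .
\]
This is the sign-constrained version of the CEL0 function of Soubies, Blanc-F\'eraud and Aubert \cite{CEL0}, and the next lemma is essentially their exactness result. We call $x_i$ \emph{fractional} if $0<x_i<\tau$.

\begin{lem}\label{Lem:Exact}
The following statements hold:
\begin{itemize}
 \item[(a)] $F(x)-P(x)$ is the sum of $\frac12(\tau-x_i)^2$ over the fractional components of $x\in X$.
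 \item[(b)] From any $x\in X$, one obtains $\hat x\in X$ with $F(\hat x)\le P(x)$ in $O(n^2)$ operations.
 \item[(c)] $\min_XP=F^*$. Every global minimum $x^*$ of \eqref{SPO} has no fractional component and is the $x$-part of a KKT point of {\rm Pen(1)}.
\end{itemize}
\end{lem}

\begin{proof}
Statement (a) follows from the definition of $h$. Since $J_{ii}=0$, the function $P$ is affine in $x_i\in[0,\tau]$. Moving the fractional components, one after the other, to the better endpoint gives (b). By (a) and (b), $\min_X P=F^*$ and $P(x^*)=F(x^*)$. Hence $x^*$ has no fractional component and yields a global minimum of Pen(1), whose constraints are linear.
\end{proof}

\noindent
One notion will cover all penalty parameters as well as errors in the gradient.

\begin{defn}
Let $\eps\ge0$. A point $x\in X$ is \emph{$\eps$-stationary} if there is $\zeta\in[-\eps,\eps]^n$ such that $t:=c-Jx+\zeta$ satisfies $x_i\in\partial H(t_i)$ for all $i$.
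\end{defn}

\begin{lem}\label{Lem:KKT}
If $(x,y)$ is a KKT point of \eqref{Pen}, then $x$ is $\tau|\alpha-1|$-stationary.
\end{lem}

\begin{proof}
The KKT conditions say that $y_i=(\tau-\alpha x_i)_+$ and that $c_i-(Jx)_i-x_i-\alpha y_i$ lies in the normal cone of $[0,u]$ at $x_i$. Put $\zeta_i:=(\tau-x_i)_+-\alpha(\tau-\alpha x_i)_+$. Since $h'(s)=s+(\tau-s)_+$, the number $t_i-h'(x_i)$ lies in this normal cone, which means $x_i\in\partial H(t_i)$. Finally, $|\zeta_i|\le\tau|\alpha-1|$ because $\alpha\mapsto\alpha(\tau-\alpha x_i)_+$ is $\tau$-Lipschitz on $[0,\infty)$.
\end{proof}

\noindent
For an $\eps$-stationary $x$, any $x'\in X$ and $d:=x'-x$, we have
\begin{equation}\label{Eq:Expand}
 P(x')-P(x)=\sum_i\big[h(x_i')-h(x_i)-t_id_i\big]+\zeta^Td+\tfrac12d^TJd,
\end{equation}
and each bracket is nonnegative.

\begin{remark}\label{Rem:Compute}
(a) The method of \cite{KW} uses $\alpha_k=\alpha_0\beta^k$ with $\beta>1$. Suppose that $\alpha_0\le1$ and that it computes exact KKT points. Either it reaches an iterate with $|\alpha_k-1|\le\beta-1$, or it stops earlier with $x^Ty=0$. In the latter case, the KKT conditions persist when $\alpha$ is increased, so the final iterate is a KKT point of Pen(1).

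(b) For $0<\eps\le\tau$, an $\eps$-stationary point can be found in at most $n+4(F(0)-F^*)/\eps^2$ coordinate steps. Start at $x=0$ and, while some $i$ violates the definition, replace $x_i$ by $\eta(c_i-(Jx)_i)$. No component becomes fractional, and $P$ never increases. Each step lowers $P$ by at least $\eps^2/2$ unless it ends at $x_i=u$, and in that case the next step in the same coordinate does so.
\end{remark}

\section{An Eigenvalue Condition for Global Optimality}\label{Sec:Eig}

The function $H$ has a kink, but its expectation has curvature at most $\Lambda$. The following proof shows that this compensates for negative curvature of $J$ up to $1/\Lambda$.

\begin{thm}\label{Thm:Eig}
Let {\rm(N.1)} hold, let $\lambda_{\min}(Q)>1-1/\Lambda$, and put $s:=1-\Lambda(1-\lambda_{\min}(Q))\in(0,1]$. Then, for every $\eps\ge0$,
\[
 \EE\Big[\sup_{x\ \eps\text{\rm-stationary}}P(x)-F^*\Big]\le\frac{16u^2\sqrt n\,\norm{J}_F+5un\eps}{s}.
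\]
In particular, with $\eps=\tau|\alpha-1|$, this bounds the expected worst value of $F(\hat x)-F^*$ over all KKT points of \eqref{Pen}.
\end{thm}

\begin{proof}
Let $J_-$ be the positive semidefinite matrix that forms the negative part in the spectral decomposition of $J$. Its largest eigenvalue is $\nu:=1-\lambda_{\min}(Q)$, and $\norm{J_-}_F\le\norm{J}_F$. Let $x$ be $\eps$-stationary, let $x'$ minimize $P$, and put $d:=x'-x$ and $w:=J_-d$. Then
\[
 \tfrac12d^TJd\ge-w^Td+\tfrac12d^TJ_-d .
\]
Since $x_i\in\partial H(t_i)$, we have
\[
 h(x_i')-h(x_i)-(t_i+w_i)d_i\ge H(t_i)-H(t_i+w_i)+w_ix_i,\qquad
 w_ix_i\ge\frac{H(t_i)-H(t_i-sw_i)}{s}.
\]
We insert these three estimates into \eqref{Eq:Expand} and remove $\zeta$ using the Lipschitz continuity of $H$. With $\mathcal H(v):=\sum_i(H(c_i+v_i)-H(c_i))$ and $v:=-Jx$, this gives
\begin{equation}\label{Eq:Gap}
 P(x)-F^*\le\mathcal H(v+w)-\mathcal H(v)+\frac{\mathcal H(v-sw)-\mathcal H(v)}{s}-\tfrac12d^TJ_-d+\Big(3+\frac2s\Big)un\eps .
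\end{equation}
Write $\mathcal H=\bar{\mathcal H}+Z$, where $\bar{\mathcal H}$ is the pointwise expectation of $\mathcal H$. By (N.1), the gradient of $\bar{\mathcal H}$ is $\Lambda$-Lipschitz. Its first-order terms in \eqref{Eq:Gap} cancel, so $\bar{\mathcal H}$ contributes at most
\[
 \tfrac12\Lambda(1+s)\norm{w}^2\le\tfrac12\Lambda\nu(1+s)\,d^TJ_-d=\tfrac12(1-s^2)\,d^TJ_-d .
\]
The points $v$, $v+w$ and $v-sw$ belong to the deterministic set $\mathcal V:=\{Ja+J_-b\mid a,b\in[-u,u]^n\}$. Consequently,
\[
 P(x)-F^*\le\frac2s\Big(\sup_{\mathcal V}Z+\sup_{\mathcal V}(-Z)\Big)+\frac{5un\eps}{s},
\]
and the right-hand side no longer depends on $x$. By Theorem~\ref{Thm:Tools}~(a), each supremum has expectation at most $2u^2\,\EE(\norm{J\sigma}_1+\norm{J_-\sigma}_1)\le4u^2\sqrt n\norm{J}_F$. The last assertion follows from Lemmas~\ref{Lem:Exact} and \ref{Lem:KKT}.
\end{proof}

\noindent
The condition $\norm{J}_F^2=o(n)$, under which the first term is $o(n)$, is familiar from mean-field theory \cite{BM}. It does not make the coupling negligible. The matrix $J$ may have $o(n)$ eigenvalues of constant size, and $x^TJx$ may be of order $n$.

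\section{Diagonally Dominant Problems}\label{Sec:DD}

Throughout this section, we assume (N.2) and
\begin{equation}\label{Eq:DD}
 \norm{J}_\infty\le\delta,\qquad 0<\delta<\frac1{\Lambda_0}=\frac1{1+\varphi\tau}.
\end{equation}
The letter $C$ denotes constants that depend only on $\delta$ and $\varphi\tau$. We put
\[
 M:=(|J_{ij}|)_{ij},\qquad G:=\sum_{l\ge1}M^l,\qquad B:=\varphi\tau G .
\]
These matrices are symmetric and nonnegative. By \eqref{Eq:DD}, the row sums of $B$ are at most $q:=\varphi\tau\delta/(1-\delta)<1$.

We enclose all $\eps$-stationary points in a shrinking sequence of boxes. Coordinatewise optimality conditions have been used before to restrict the search space, see, e.g., \cite{CORe}. The point of the following construction is that the interval of an undecided index $i$ does not depend on $c_i$.

Fix $\eps\ge0$ and an index set $S$, and let $X^0:=X$. Given a box $X^k=\prod_iX_i^k$ with side lengths $w^k\in\RR^n$, consider the compact intervals
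\[
 T_i^k:=\{c_i-(Jx)_i+\zeta\mid x\in X^k,\ |\zeta|\le\eps\}
\]
of length $\omega_i^k=(Mw^k)_i+2\eps$, and define
\begin{equation}\label{Eq:Box}
 X_i^{k+1}:=\begin{cases}[0,\min\{u,\tau+\omega_i^k\}],&\text{if } i\in S\text{ or }\tau\in T_i^k,\\ \eta(T_i^k),&\text{otherwise.}\end{cases}
\end{equation}
Let $U^S$ be the set of \emph{undecided} indices, i.e., those for which the first case applies for all $k$.

\begin{lem}\label{Lem:Box}
The following statements hold:
\begin{itemize}
 \item[(a)] The boxes are nested. The limits $w^S$ of $w^k$ and $\omega^S$ of $\omega^k$ satisfy
 \[
  w^S\le(I-M)^{-1}(\tau\one_{U^S}+2\eps e),\qquad \omega^S\le\tau G\one_{U^S}+\frac{2\eps}{1-\delta}\,e .
 \]
 \item[(b)] For $S=\emptyset$, all boxes contain all $\eps$-stationary points. If $i\notin U^\emptyset$, then either $x_i=0$ for all these points, or $x_i\ge\tau$ for all of them.
 \item[(c)] If $i\in S$, then neither the boxes nor $U^S$ depend on $c_i$. If $i\in U^S$, then $S$ and $S\cup\{i\}$ generate the same boxes and the same undecided set.
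\end{itemize}
\end{lem}

\begin{proof}
We first note that
\begin{equation}\label{Eq:Contain}
 \tau\in T_i^k\quad\Longrightarrow\quad\partial H(t)\subseteq[0,\min\{u,\tau+\omega_i^k\}]\quad\forall t\in T_i^k .
\end{equation}
(a) Clearly $X^1\subseteq X^0$. If $X^k\subseteq X^{k-1}$, then $T_i^k\subseteq T_i^{k-1}$. So either the same case of \eqref{Eq:Box} applies in both steps, or $i\notin S$ passes from the first case to the second. In both situations $X_i^{k+1}\subseteq X_i^k$, in the latter by \eqref{Eq:Contain}. Since $\eta$ is $1$-Lipschitz on intervals that avoid $\tau$, we obtain $w^S\le\tau\one_{U^S}+\omega^S$ and $\omega^S=Mw^S+2\eps e$ in the limit. As $(I-M)^{-1}$ is nonnegative, both estimates follow.

(b) The first assertion follows by induction from \eqref{Eq:Contain}. If $i\notin U^\emptyset$, then some $T_i^k$ lies entirely below or entirely above $\tau$.

(c) The number $c_i$ enters the recursion only through the definition of $X_i^{k+1}$, and for $i\in S$ that definition does not use it. If $i\in U^S$, adding $i$ to $S$ changes no step.
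\end{proof}

\noindent
The central step is to show that few indices stay undecided. The expansion into walks used below resembles the analysis of the linear threshold model in \cite{KKT}.

\begin{lem}\label{Lem:Walks}
The following statements hold for all integers $k\ge1$:
\begin{itemize}
 \item[(a)] $\displaystyle\EE|U^\emptyset|\le\frac{\varphi\tau\Lambda_0\norm{J}_F^2}{(1-\Lambda_0\delta)^2}+\frac{2n\varphi\eps}{1-\Lambda_0\delta}$.
 \item[(b)] $\PP\big(|U^\emptyset|>C(\norm{J}_F^2+n\varphi\eps+k)\big)\le2^{-k}$.
 \item[(c)] If $\eps=0$, then $\PP\big(\omega_i^{\{i\}}>C\tau k\norm{J}_{\max}\big)\le2^{-k}$ for every $i$.
\end{itemize}
\end{lem}

\begin{proof}
We proceed in three steps.\medskip

\noindent\emph{Step 1: Expansion into walks.} Let $f$ be a nonnegative function of index sets, $i\notin S$ and $S':=S\cup\{i\}$. On the event $i\in U^S$, Lemma~\ref{Lem:Box}~(c) gives $U^S=U^{S'}$, and $\tau$ lies in all intervals $T_i^k$ generated by $S'$. The latter confines $c_i$ to an interval of length $\omega_i^{S'}$. This interval and $U^{S'}$ depend only on $c_{-i}$. By (N.2) and Lemma~\ref{Lem:Box}~(a), with $\eps':=2\varphi\eps/(1-\delta)$,
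\begin{align*}
 \EE\big[\one\{i\in U^S\}f(U^S)\big]&\le\EE\big[\varphi\,\omega_i^{S'}f(U^{S'})\big]\\
 &\le\eps'\,\EE f(U^{S'})+\sum_jB_{ij}\,\EE\big[\one\{j\in U^{S'}\}f(U^{S'})\big].
\end{align*}
For $j\in S'$, the last indicator equals one. For the other $j$, we apply the inequality again. This process ends after at most $n$ rounds.

To describe the outcome, introduce a symbol $*$ and put $B_{j*}:=\eps'$. Call $\pi=(i_0,\dots,i_l)$, with $l\ge0$ and $i_0\ne*$, an \emph{$S$-walk} if $i_0,\dots,i_{l-1}$ are distinct indices outside $S$ and $i_l\in S_\pi\cup\{*\}$, where $S_\pi:=S\cup\{i_0,\dots,i_{l-1}\}$. Let $B(\pi):=B_{i_0i_1}\cdots B_{i_{l-1}i_l}$. For any vector $a\ge0$ and $Y_S:=a^T\one_{U^S}$, we have shown
\begin{equation}\label{Eq:Walks}
 \EE\big[Y_Sf(U^S)\big]\le\sum_{S\text{-walks }\pi}a_{i_0}B(\pi)\,\EE f(U^{S_\pi}).
\end{equation}
For $1\le r<1/q$, the matrix $K:=\sum_{l\ge0}(rB)^l$ has row and column sums at most $\theta:=1/(1-rq)$. An $S$-walk ends in $S$, or ends in $*$, or consists of a path followed by a cycle. Summing over these three types yields
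\begin{equation}\label{Eq:Weights}
 \sum_{\pi}a_{i_0}r^lB(\pi)\le\theta\norm{a}_\infty|S|+\kappa(a),\qquad
 \kappa(a):=r\theta\eps'\norm{a}_1+\sum_{i,j}a_iK_{ij}(K_{jj}-1).
\end{equation}

\noindent\emph{Step 2: The first moment.} Take $S=\emptyset$, $a=e$, $f\equiv1$ and $r=1$. Then $\EE|U^\emptyset|\le\theta\,(n\eps'+\operatorname{tr}(K-I))$. Here $\theta=(1-\delta)/(1-\Lambda_0\delta)$ and $K-I=\varphi\tau M(I-\Lambda_0M)^{-1}$. Since $\operatorname{tr}M=0$ and the eigenvalues of $M$ lie in $[-\delta,\delta]$,
\[
 \operatorname{tr}(K-I)=\varphi\tau\Lambda_0\operatorname{tr}\big(M^2(I-\Lambda_0M)^{-1}\big)\le\frac{\varphi\tau\Lambda_0\norm{J}_F^2}{1-\Lambda_0\delta}.
\]
This proves (a).\medskip

\noindent\emph{Step 3: Higher moments.} Take $r:=q^{-1/2}$ and $L(k,p):=\kappa(a)+\theta\norm{a}_\infty(p+k/\ln r)$. We claim that $\EE Y_S^k\le L(k,|S|)^k$ for all $S$ and $k$. For $k=0$, there is nothing to prove. For $k\ge1$, observe that
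\[
 L(k-1,p+l)\le L(k,p)\Big(1+\frac{l\ln r}{k}\Big)\le L(k,p)\,r^{l/k}.
\]
Apply \eqref{Eq:Walks} with $f(U)=(a^T\one_U)^{k-1}$. Since $|S_\pi|=|S|+l$, the induction hypothesis and \eqref{Eq:Weights} give
\[
 \EE Y_S^k\le L(k,|S|)^{k-1}\sum_\pi a_{i_0}r^lB(\pi)\le L(k,|S|)^k .
\]
By Markov's inequality, $\PP(Y_S>2L(k,|S|))\le2^{-k}$.

For (b), let $a=e$. We have $\operatorname{tr}G\le\norm{J}_F^2/(1-\delta)$ and $\norm{G}_F\le\norm{J}_F/(1-\delta)$. Therefore $\operatorname{tr}(K-I)\le r\operatorname{tr}B+r^2\theta\norm{B}_F^2\le C\norm{J}_F^2$, and $\kappa(e)\le C(\norm{J}_F^2+n\varphi\eps)$.

For (c), let $S=\{i\}$ and let $a$ be the $i$-th row of $G$, so that $\omega_i^{\{i\}}\le\tau Y_S$. From $\norm{M^l}_{\max}\le\delta^{l-1}\norm{J}_{\max}$ and $\norm{B^l}_{\max}\le q^{l-1}\norm{B}_{\max}$, we see that all entries of $G$ and of $K-I$ are at most $C\norm{J}_{\max}$. As $\norm{a}_1\le\delta/(1-\delta)$, it follows that $L(k,1)\le Ck\norm{J}_{\max}$.
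\end{proof}

\noindent
We now obtain an error bound that, for $\alpha=1$, involves neither $n$ nor $u$ nor the mean of $c$.

\begin{thm}\label{Thm:DD}
Let {\rm(N.2)} and \eqref{Eq:DD} hold, and let $x^*$ be the global minimum of \eqref{SPO}.
\begin{itemize}
 \item[(a)] For every $\alpha>0$, with the maximum taken over all KKT points $(x,y)$ of \eqref{Pen},
 \[
  \EE\max\big|I_0(x)\,\triangle\,I_0(x^*)\big|\le\frac{\varphi\tau\Lambda_0\norm{J}_F^2}{(1-\Lambda_0\delta)^2}+\frac{2\varphi\tau\,n|\alpha-1|}{1-\Lambda_0\delta}.
 \]
 \item[(b)] With probability at least $1-\varphi\tau\Lambda_0\norm{J}_F^2/(1-\Lambda_0\delta)^2$, problem {\rm Pen(1)} has exactly one KKT point, and its $x$-part is $x^*$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\eps:=\tau|\alpha-1|$. By Lemmas~\ref{Lem:Exact} and \ref{Lem:KKT}, both $x$ and $x^*$ are $\eps$-stationary. By Lemma~\ref{Lem:Box}~(b), their supports agree outside $U^\emptyset$. If $\eps=0$ and $U^\emptyset=\emptyset$, then $w^\emptyset=0$, so there is only one $0$-stationary point. Both claims now follow from Lemma~\ref{Lem:Walks}~(a).
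\end{proof}

\begin{example}
Both terms in statement (a) have the correct order. Let the $c_i$ be independent and uniform on $[\tau,\tau+1/\varphi]$.

First, let $J$ couple the variables in disjoint pairs with weight $\delta$. If a pair has $c_1,c_2\in(\tau,\tau+\delta\tau)$, then both $(\eta(c_1),0)$ and $(0,\eta(c_2))$ are $0$-stationary for this pair, and one of them is its global minimum. So the worst KKT point of Pen(1) has at least $n(\varphi\tau\delta)^2=(\varphi\tau)^2\norm{J}_F^2$ wrong indices in expectation.

Second, let $J=0$ and $1<\alpha\le1+1/(\varphi\tau)$. Then $(x_i,y_i)=(0,\tau)$ satisfies the KKT conditions whenever $c_i\le\alpha\tau$, which gives $\varphi\tau n(\alpha-1)$ wrong indices in expectation. In view of Remark~\ref{Rem:Compute}~(a), this is consistent with the observation in \cite{KW} that the results improve as $\beta$ decreases.
\end{example}

\noindent
We next turn to the more general problem
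\begin{equation}\label{Eq:Constr}
 \min_x\ F(x)+\ell(Ax)\st x\in X,
\end{equation}
where $A\in\RR^{m\times n}$ is deterministic, $m\ge1$, and $\ell\colon\RR^m\to\RR\cup\{+\infty\}$ is proper and convex. This covers budget and return constraints. It also covers covariance matrices that are the sum of a factor part and a diagonally dominant part. As in \cite{KW}, the new term is carried over unchanged to the penalized problem. Accordingly, we call $(x,y)$ a \emph{KKT point with parameter $\alpha$} if, for some $\mu\in\partial\ell(Ax)$, it is a KKT point of \eqref{Pen} with $c-A^T\mu$ in place of $c$.

\begin{thm}\label{Thm:Constr}
Let {\rm(N.2)} and \eqref{Eq:DD} hold, let $0<\alpha\le2$, and let $R\ge u$ satisfy $\norm{c}_\infty\le R$ almost surely. Then, with probability at least $1-1/n$, for every KKT point $(x,y)$ with parameter $\alpha$, the value $F(x)+\ell(Ax)$ exceeds the infimum of \eqref{Eq:Constr} by at most
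\[
 C\rho\,\big(\norm{J}_F^2+n|\alpha-1|+m\log(2nR/\tau)\big).
\]
\end{thm}

\begin{proof}
Let $v:=A^T\mu$, and write $F_v$ and $P_v$ for the functions $F$ and $P$ with $c-v$ in place of $c$. Let $x'$ minimize $F_v$ on $X$. By the subgradient inequality for $\ell$, the excess in question is at most $F_v(x)-F_v(x')$. Both $x$ and $x'$ are $\tau|\alpha-1|$-stationary for the vector $c-v$.

Since $v$ depends on $c$, we replace it by one of few deterministic vectors. For both points, $|c_i-(J\,\cdot\,)_i+\zeta_i|\le3R$. Moreover, $\partial H$ is constant on $(-\infty,0]$ and on $(u,\infty)$. Hence both points remain $\tau|\alpha-1|$-stationary if each $v_i$ is projected onto $[-5R,5R]$. Rounding the result down to multiples of $\tau/n$ gives a vector $\bar v$ such that $x$ and $x'$ are $\eps$-stationary for $c-\bar v$, where $\eps:=\tau|\alpha-1|+\tau/n$.

The vector $\bar v$ is determined by the signs of the affine functions $(A^T\mu)_i-j\tau/n$ of $\mu$, with integers $|j|\le5nR/\tau+1$. By Theorem~\ref{Thm:Tools}~(c), it lies in a deterministic set with at most $(27n^2R/\tau)^m$ elements. We apply Lemma~\ref{Lem:Walks}~(b) to each $c-\bar v$ and take a union bound. With probability at least $1-1/n$, all the corresponding sets $U:=U^\emptyset$ satisfy
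\[
 |U|\le C\big(\norm{J}_F^2+n|\alpha-1|+m\log(2nR/\tau)\big).
\]
By Lemma~\ref{Lem:Box}, all fractional components of $x$ have their index in $U$, and $d:=x'-x$ satisfies $\norm{d}\le(\tau\sqrt{|U|}+2\eps\sqrt n)/(1-\delta)$. Lemma~\ref{Lem:Exact} and \eqref{Eq:Expand} therefore yield
\[
 F_v(x)-F_v(x')\le\rho|U|+P_v(x)-P_v(x')\le\rho|U|+\eps\sqrt n\norm{d}+\tfrac12\norm{d}^2\le C(\rho|U|+n\eps^2).
\]
Since $n\eps^2\le4\rho(n|\alpha-1|+1)$, the claim follows.
\end{proof}

\noindent
Note that this result needs no bound on $A$ or on the multipliers. No rounding is involved either, so $x$ satisfies the constraints exactly.

\section{An Exact Algorithm}\label{Sec:Algo}

If $\norm{J}_F$ is large, Theorem~\ref{Thm:DD} leaves too many undecided indices for an enumeration. We now resolve them by a recursion in the spirit of the correlation decay method \cite{GGW,Weitz}. The variables are continuous here, and the difficulty is to control how far a variable jumps when it becomes nonzero. Lemma~\ref{Lem:Walks}~(c) does this without any loss in the threshold. In this section, $\rho,u,\varphi$ and $\delta$ are fixed.

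For an index $i$ and $t\ge0$, let $\mathcal I(i,t)$ be the instance of \eqref{SPO} in which $x_i$ is deleted and each other $c_j$ is replaced by $c_j-tJ_{ij}$. Let $\Psi_i(t)$ be its optimal value, let $x^{i,t}$ be a global minimum, and put $\psi_i(t):=\sum_{j\ne i}J_{ij}x_j^{i,t}$. The function $\Psi_i$ is concave, and $\psi_i(t)$ is a supergradient at $t$. Thus $\psi_i$ is nonincreasing, $|\psi_i|\le u$, and $\Psi_i(s)-\Psi_i(0)=\int_0^s\psi_i$. We define
\[
 \chi_i(s):=\frac\rho s+\frac s2+\frac1s\int_0^s\psi_i(t)\,dt,\qquad c_i^*:=\min_{\tau\le s\le u}\chi_i(s),
\]
and let $s_i^*$ be the smallest minimizer. These quantities depend only on $c_{-i}$.

\begin{lem}\label{Lem:Crit}
Let \eqref{Eq:DD} hold, and let $x^*$ be a global minimum of \eqref{SPO}.
\begin{itemize}
 \item[(a)] If $c_i>c_i^*$, then $x_i^*\ge\tau$. If $c_i<c_i^*$, then $x_i^*=0$.
 \item[(b)] $s_i^*\le\tau+\omega_i^{\{i\}}$, where the boxes are formed with $\eps=0$.
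\end{itemize}
\end{lem}

\begin{proof}
The minimum of $F$ subject to $x_i=s$ equals $\Psi_i(0)$ for $s=0$ and $\Psi_i(0)+s(\chi_i(s)-c_i)$ for $s>0$. Since global minima have no fractional components, (a) follows.

Neither side of (b) depends on $c_i$, so we may set $c_i=c_i^*$. Then there is a global minimum with $x_i=0$ and another one with $x_i=s_i^*$. Lemma~\ref{Lem:Box}~(b) implies $i\in U^\emptyset$ and $s_i^*\le\tau+\omega_i^\emptyset$. By Lemma~\ref{Lem:Box}~(c), we have $\omega_i^\emptyset=\omega_i^{\{i\}}$.
\end{proof}

\noindent
Choose $\gamma>0$ with $q_1:=\delta(1+(1+\gamma)\varphi\tau)<1$. With $n$ denoting the size of the original instance, put $N:=n^3$, $t_l:=l\tau/N$ and $\bar N:=\lfloor N\min\{1+\gamma,u/\tau\}\rfloor$.

\begin{algo}\label{Alg} (Recursive Support Identification with Depth $k$)
\begin{enumerate}
 \item If $k=0$ or the instance has no variables, return $z=x=0$.
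 \item Run the algorithm with depth $k-1$ on the given instance, and denote the $x$-part of the output by $\tilde x$. Do the same for all instances $\mathcal I(i,t_l)$ with $0\le l<\bar N$, obtaining $\tilde x^{i,l}$. Put $\tilde\psi_{il}:=\sum_{j\ne i}J_{ij}\tilde x_j^{i,l}$.
 \item For all $i$, compute
 \[
  \tilde c_i:=\min_{N\le j\le\bar N}\Big\{\frac{\rho}{t_j}+\frac{t_j}2+\frac1j\sum_{l=0}^{j-1}\tilde\psi_{il}\Big\},
 \]
 and return $z_i:=\one\{c_i>\tilde c_i\}$ and $x_i:=\tau z_i+\eta_0(c_i-(J\tilde x)_i)$.
\end{enumerate}
\end{algo}

\begin{thm}\label{Thm:Exact}
Let {\rm(N.2)} and \eqref{Eq:DD} hold. There is $\gamma_0>0$, depending only on $\delta$ and $\varphi\tau$, with the following property. If $n\ge2$ and $\norm{J}_{\max}\le\gamma_0/\log n$, then Algorithm~\ref{Alg} with a depth of order $\log n$ uses $n^{O(\log n)}$ arithmetic operations, and with probability $1-O(n^{-2})$ its output $z$ is the indicator vector of the support of the global minimum $x^*$. The point $x^*$ is then the solution of one strictly convex quadratic program.
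\end{thm}

\begin{proof}
Consider the class of all instances with at most $n$ variables that satisfy (N.2), \eqref{Eq:DD} and $\norm{J}_{\max}\le\gamma_0/\log n$. It is closed under the passage to $\mathcal I(i,t_l)$. Let $E_k$ be the supremum of $\EE|x_i-x_i^*|$ over this class and over $i$, where $x$ is the output at depth $k$. All outputs lie in $X$, so $E_0\le u$.

Apply Lemma~\ref{Lem:Walks}~(c) with the integer $\lceil\log_2N\rceil$. Together with Lemma~\ref{Lem:Crit}~(b), it shows that $\PP(s_i^*>(1+\gamma)\tau)\le1/N$ if $\gamma_0$ is small enough.

Suppose that $s_i^*\le(1+\gamma)\tau$. The function $\chi_i$ is $(\frac12+2u/\tau)$-Lipschitz on $[\tau,u]$, so restricting its minimization to $t_N,\dots,t_{\bar N}$ changes the minimum by at most $3u/N$. Since $\psi_i$ is monotone, replacing its average over $[0,t_j]$ by $\frac1j\sum_{l<j}\psi_i(t_l)$ causes an error of at most $2u/N$. Hence
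\[
 |\tilde c_i-c_i^*|\le\frac1N\sum_{l<\bar N}|\tilde\psi_{il}-\psi_i(t_l)|+\frac{5u}N .
\]
In any case, $\tilde c_i$ and $c_i^*$ lie in $[\tau-u,\tau+u]$. Furthermore, $\EE|\tilde\psi_{il}-\psi_i(t_l)|\le\delta E_{k-1}$.

Let $z^*$ indicate the support of $x^*$. By Lemma~\ref{Lem:Crit}~(a), $z_i\ne z_i^*$ forces $c_i$ to lie between $\tilde c_i$ and $c_i^*$. Both numbers depend only on $c_{-i}$, so (N.2) gives
\begin{equation}\label{Eq:Wrong}
 \PP(z_i\ne z_i^*)\le\varphi\,\EE|\tilde c_i-c_i^*|\le\varphi\Big((1+\gamma)\delta E_{k-1}+\frac{7u}N\Big).
\end{equation}
Since $x^*$ is $0$-stationary and has no fractional component, $x_i^*=\tau z_i^*+\eta_0(c_i-(Jx^*)_i)$. As $\eta_0$ is $1$-Lipschitz, we conclude that
\[
 E_k\le\tau\varphi\Big((1+\gamma)\delta E_{k-1}+\frac{7u}N\Big)+\delta E_{k-1}=q_1E_{k-1}+\frac{7\varphi\tau u}{N}.
\]
Thus $E_{k-1}=O(n^{-3})$ for some $k=O(\log n)$. Summing \eqref{Eq:Wrong} over $i$ yields $\PP(z\ne z^*)=O(n^{-2})$. Each call makes at most $1+n\bar N$ further calls and polynomially many other operations, which gives the operation count. Finally, $x^*$ is the unique minimizer of $\frac12x^TQx-c^Tx$ on $\{x\in X\mid x_i=0\text{ if }z_i^*=0\}$.
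\end{proof}

\begin{remark}
Lemma~\ref{Lem:Box}~(a) always gives $\omega_i^{\{i\}}\le\tau\delta/(1-\delta)$. Taking $\gamma=\delta/(1-\delta)$, we see that the assumption on $\norm{J}_{\max}$ can be dropped if $\varphi\tau\delta<(1-\delta)^2$.
\end{remark}

\section{Sharpness of the Threshold}\label{Sec:Hard}

We fix $\rho$, $u$ and a random variable $\xi$ with a bounded density and a finite mean. We assume that its leading binary digits can be sampled in polynomial time up to a negligible error, as for uniform or Gaussian noise. Algorithms access $c$ through its binary digits.

The reduction follows a scheme that is known from counting problems: vertices are replaced by gadgets with two phases, which are then coupled weakly. See \cite{SS} and, for complete graphs as gadgets, \cite{GKK}. Here the two phases result from the loss of convexity of an averaged objective function, which occurs exactly at $1/\Lambda(\xi)$.

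\begin{thm}\label{Thm:Hard}
Let $\delta>1/\Lambda(\xi)$ and $0<\gamma<1$. There are $\eps_0>0$ and a rational $\bar c$ with the following property. Let $c_i=\bar c+\xi_i$ with independent copies $\xi_i$ of $\xi$. Suppose that a randomized algorithm returns, for every rational $J$ with
\[
 \norm{J}_\infty\le\delta\quad\text{and}\quad\norm{J}_{\max}\le n^{-\gamma},
\]
a point $x\in X$ that satisfies $F(x)\le F^*+\eps_0n$ with probability at least $1/2$. If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it runs in quasi-polynomial time, then all problems in $\mathrm{NP}$ have randomized quasi-polynomial algorithms.
\end{thm}

\begin{proof}
We divide the argument into four steps.\medskip

\noindent\emph{Step 1: Two phases.} Choose a rational $\nu\in(1/\Lambda(\xi),\delta)$ and put
\[
 \Gamma(t):=\EE[H(\xi+t)-H(\xi)]=\int_0^t\EE\,\eta(\xi+s)\,ds .
\]
This function is convex and continuously differentiable, and $\Gamma'$ has the limits $0$ at $-\infty$ and $u$ at $+\infty$. Since $\EE|\xi|<\infty$, the difference $\Gamma(t)-ut_+$ is bounded from below. Hence the conjugate $\Gamma^*$ has domain $[0,u]$ and is continuous there.

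The function $\Gamma^*(m)-\frac\nu2m^2$ is not convex. Otherwise $\Gamma'$ would be $1/\nu$-Lipschitz, whereas $1/\nu<\Lambda(\xi)$. Take a supporting line of its convex envelope at a point where the function and the envelope differ. We obtain numbers $b,b_0$ such that
\[
 W(m):=\Gamma^*(m)-\tfrac\nu2m^2-bm-b_0
\]
is nonnegative on $[0,u]$ and has at least two zeros. Let $\bar m-d$ be the smallest and $\bar m+d$ the largest zero, and let $\operatorname{dist}(m)$ be the distance of $m$ from $[\bar m-d,\bar m+d]$.

Put $\eps_1:=\eps_*d^2/(3u+3)$, with $\eps_*$ from Theorem~\ref{Thm:Tools}~(d). By compactness, $W$ is bounded away from zero where $\operatorname{dist}(m)\ge\eps_1$. So there is a rational $\theta>0$ with $\nu+3\theta\le\delta$ and
\begin{equation}\label{Eq:W}
 W(m)-3\theta u\operatorname{dist}(m)\ge-3\theta u\eps_1\qquad\forall m\in[0,u].
\end{equation}
Let $\eps_0:=\theta\eps_1$, and let $\bar c$ be a rational number within $\eps_0/u$ of $b+3\theta\bar m$.\medskip

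\noindent\emph{Step 2: The instance.} Consider a $3$-regular graph with $p$ vertices and edge set $\mathcal E$. Replace each vertex $v$ by a block $V_v$ of $D$ variables, so that $n=pD$. For $i\ne j$, put $J_{ij}:=-\nu/D$ within a block, $J_{ij}:=\theta/D$ between adjacent blocks, and $J_{ij}:=0$ otherwise. If $D$ is a sufficiently large fixed power of $p$, then $J$ satisfies the assumptions.

For $x\in X$, let $m_v$ be the mean of $x$ on $V_v$, and define
\[
 A_v(x):=\frac1D\sum_{i\in V_v}\Big(\tfrac12x_i^2+\rho\norm{x_i}_0-\xi_ix_i+H(\xi_i)\Big).
\]
Let $F_0$ be the function $F$ with $b+3\theta\bar m$ in place of $\bar c$. Any $x$ with $F(x)\le F^*+\eps_0n$ satisfies $F_0(x)\le\min_XF_0+2\eps_0n$. Since the graph is $3$-regular, we have, up to a term that does not depend on $x$,
\begin{equation}\label{Eq:F0}
 \frac{F_0(x)}D=\sum_v\Big(A_v(x)-\tfrac\nu2m_v^2-bm_v\Big)+\theta\sum_{vv'\in\mathcal E}(m_v-\bar m)(m_{v'}-\bar m)+\frac{\nu\norm{x}^2}{2D^2}.
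\end{equation}
The last term is $O(p/D)$.\medskip

\noindent\emph{Step 3: Averaging the noise.} Put $\Gamma_v(t):=\frac1D\sum_{i\in V_v}(H(\xi_i+t)-H(\xi_i))$. The definition of $H$ gives
\begin{equation}\label{Eq:Av}
 A_v(x)\ge tm_v-\Gamma_v(t)\quad\forall t\in\RR,\qquad\text{with equality if }x_i=\eta(\xi_i+t)\text{ on }V_v .
\end{equation}
The map $\eta$ is monotone with values in $[0,u]$. By Theorem~\ref{Thm:Tools}~(b), with probability at least $1-2p\exp(-2D^{1/3})=1-o(1)$, we therefore have, for all $v$ and $t$,
\[
 \Big|\frac1D\sum_{i\in V_v}\eta(\xi_i+t)-\Gamma'(t)\Big|\le uD^{-1/3},\qquad|\Gamma_v(t)-\Gamma(t)|\le u|t|D^{-1/3}.
\]
We work on this event and use \eqref{Eq:Av} with $|t|\le D^{1/6}$. By Dini's theorem, $\max_{|t|\le T}\{tm-\Gamma(t)\}$ converges to $\Gamma^*(m)$ uniformly on $[0,u]$ as $T\to\infty$. Hence $A_v(x)\ge\Gamma^*(m_v)-o(1)$, uniformly in $x$ and $v$. Conversely, given $m\in\{\bar m\pm d\}$, choose $|t|\le D^{1/6}$ with $\Gamma'(t)$ closest to $m$. Then $x_i=\eta(\xi_i+t)$ yields $m_v=m+o(1)$ and $A_v(x)=\Gamma^*(\Gamma'(t))+o(1)=\Gamma^*(m)+o(1)$.

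Let $\omega$ be the minimum of $\sum_{vv'\in\mathcal E}z_vz_{v'}$ over $z\in\{\pm1\}^p$. We compare the output $x$ of the algorithm with the point whose blocks realize the phases $\bar m+dz_v$ for an optimal $z$. If the algorithm succeeds, \eqref{Eq:F0} gives
\begin{equation}\label{Eq:Limit}
 \sum_vW(m_v)+\theta\sum_{vv'\in\mathcal E}(m_v-\bar m)(m_{v'}-\bar m)\le\theta d^2\omega+(2\eps_0+o(1))p .
\end{equation}

\noindent\emph{Step 4: Recovering a cut.} Let $z_v$ be the projection of $(m_v-\bar m)/d$ onto $[-1,1]$. Replacing each $m_v-\bar m$ by $dz_v$ changes the sum over the edges in \eqref{Eq:Limit} by at most $3u\sum_v\operatorname{dist}(m_v)$. Using \eqref{Eq:W}, we obtain for large $p$
\[
 \sum_{vv'\in\mathcal E}z_vz_{v'}\le\omega+\Big(\frac{(3u+2)\eps_1}{d^2}+o(1)\Big)p\le\omega+\eps_*p .
\]
The left-hand side is affine in each $z_v$, so we can round $z$ to $\{\pm1\}^p$ without increasing it. A sign vector $z$ defines a cut of size $\frac34p-\frac12\sum_{\mathcal E}z_vz_{v'}$. Hence our cut is within $\eps_*p/2$ of the maximum. The remaining slack allows us to compute $z$ from fixed rational approximations of $\bar m$ and $d$.

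The reduction samples the noise itself and succeeds with probability at least $1/2-o(1)$. Repeating it and keeping the best cut solves the problem in Theorem~\ref{Thm:Tools}~(d) with high probability. Since $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$, both assertions follow.
\end{proof}

\noindent
The hard instances have $\lambda_{\min}(Q)\ge1-\delta$ and $\norm{J}_F^2\le\delta n^{1-\gamma}$. Consider, then, the matrices with $\lambda_{\min}(Q)\ge\lambda$ and $\norm{J}_F^2=o(n)$. For $\lambda>1-1/\Lambda(\xi)$, Theorem~\ref{Thm:Eig} and Remark~\ref{Rem:Compute} give an error of $o(n)$ in polynomial time. For $\lambda<1-1/\Lambda(\xi)$, this is impossible unless $\mathrm{NP}=\mathrm{RP}$. In the same way, Example~\ref{Ex:Noise}~(a) shows that the constant $1+\varphi\tau$ in \eqref{Eq:DD} cannot be lowered when $u\ge\tau+1/\varphi$.

\section{Final Remarks}\label{Sec:Final}

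The penalized problem is convex only for $\alpha^2\le\lambda_{\min}(Q)$ and, in general, exact only for $\alpha\ge1$. We have shown that noise in the linear term bridges this gap on an explicit range of matrices, and that this range ends where the sparse problem itself becomes intractable.

Our results concern quadratic objective functions with sign-constrained, standardized variables. The portfolio instances in \cite{KW} have no random linear term and are not rescaled, so they are not literally covered. We also do not know whether the running time in Theorem~\ref{Thm:Exact} can be made polynomial, whether the assumption on $\norm{J}_{\max}$ can be removed up to the threshold, or what happens at the threshold itself. A natural next step is to treat free variables by means of the modified penalty function from \cite{KW2}.

\end{document}
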